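# Circulant TSP by number of vertices: Easily-solvable cases and a converse to the prime-squared theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traveling Salesman Problem, Circulant, Complexity

**Abstract.** Circulant TSP is known to be easy when the number of vertices $n$ is a prime or a prime-squared. We prove a converse: three-dimensional matching reduces to circulant TSP on exactly $n$ vertices for *every* other $n$ above a polynomial threshold. Thus the problem is NP-hard when $n$ is twice a prime, a prime-cubed, or a power of two. We also extend the closed formula for prime-squares to all instances whose sequence of greatest common divisors drops by small odd factors, and we classify all sequences with two drops. Finally, three distinct edge costs suffice for NP-hardness, whereas two are known to be easy.

## 1. Introduction and circulant TSP

The Symmetric Traveling Salesman Problem (TSP) asks for a cheapest Hamiltonian cycle, or *tour*, in a complete graph with edge costs. In *circulant TSP* the vertices are the residues modulo $n\ge 3$. The edge $\{i,j\}$ has **length** $\min\{(i-j)\bmod n,\ (j-i)\bmod n\}$, and an edge of length $d$ costs $c_d$. The input is the full list $c_1,\dots,c_{\lfloor n/2\rfloor}$, so running times polynomial in $n$ count as efficient.

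Several neighboring problems are well understood. Hamiltonicity of circulant graphs is easy [3], as is finding a cheapest Hamiltonian path with free endpoints (Bach, Luby, and Goldwasser; see [7]). Clique and coloring remain NP-hard [4]. The complexity of circulant TSP itself is posed as an open problem in, e.g., [2,9].

Exact results have come from two kinds of restriction. The first limits the costs. Building on Greco and Gerace [6,8], Gutekunst, Jin, and Williamson [10] solved the case where only two lengths have finite cost. Beal, Bouabida, Gutekunst, and Rustad [1] solved the *two-class* case, where the costs take two values.

The second limits $n$. Garfinkel [5] handled primes, and Theorem 3.1 of [1] gives a closed formula when $n=p^2$ for an odd prime $p$. Gutekunst [9] later showed that the associated edge-length polytope has polynomially many vertices in these two cases, but superpolynomially many when $n$ is a power of two. That rules out one algorithm without deciding which other factorizations of $n$ are easy.

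We prove three results.

- In Section 3, we extend the formula of [1] to every odd $n$, for instances that meet a simple condition on greatest common divisors (Theorem 3.1). The condition always holds when $n$ is an odd prime or its square.
- Our main result is a matching converse (Theorem 3.2 and Corollary 3.3), proved in Sections 4 and 5. A three-dimensional matching instance of size $q$ can be encoded on any prescribed number $n\ge n_0(q)$ of vertices that is neither a prime nor a prime-squared. Here $n_0$ is a polynomial. In this sense, the list of easy values of $n$ from [1,5] is complete.
- In Section 6, we show that three cost values suffice when $n=p^j$ with $j\geq 3$. Hence the two-class theorem of [1] does not extend to three classes unless P = NP.

Section 2 collects the background that we need.

## 2. Preliminaries: g-sequences and alternating trails

We write $\equiv_n$ for congruence modulo $n$, and $C\langle S\rangle$ for the graph of all edges with lengths in $S$. A *move* by $d$ goes from $v$ to $v+d$. The *displacement* of a directed path is its last vertex minus its first.

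**Definition 2.1.** Set $g_0=n$ and scan the lengths from cheapest to most expensive, breaking ties arbitrarily. While $g_{i-1}>1$, let $a_i$ be the first length not divisible by $g_{i-1}$, and put $g_i=\gcd(g_{i-1},a_i)$ and $r_i=g_{i-1}/g_i$. We call $(g_0,\dots,g_k)$, where $g_k=1$, the **g-sequence**.

This is the sequence of [14] with repetitions removed.

**Proposition 2.2** (Van der Veen, Van Dal, and Sierksma [14]; see [11, Proposition 2.5]). *Every tour costs at least*
$$\mathrm{VDV}:=c_{a_k}+\sum_{i=1}^k (g_{i-1}-g_i)\,c_{a_i}.$$

We also use a standard fact, familiar from edge-exchange heuristics [13].

**Proposition 2.3.** *Let $H$ and $H'$ be 2-regular multigraphs on the same vertices. Then $H\setminus H'$ and $H'\setminus H$ have equally many edges, and these edges can be partitioned into closed trails that alternate between the two sets.*

**Proof.** Each vertex meets equally many edges of the two sets. Pair them at each vertex and follow the pairs. □

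Our reductions start from *three-dimensional matching* (3DM), which is NP-complete [12]. An instance of size $q$ is a set $T\subseteq\{1,\dots,q\}^3$. The question is whether $T$ contains a *perfect matching*: $q$ triples, no two of which agree in any position. Throughout,
$$K=8q+4,\qquad A=6q^3,\qquad \Lambda=2KA+1,\qquad G=15K^2\Lambda^{12},\qquad n_0(q)=G^3 .$$
Thus $n_0(q)=O(q^{150})$. We have not tried to optimize the exponent.

## 3. Circulant TSP and the factorization of n

We start with the easy side.

**Theorem 3.1.** *Suppose that $r_i$ is odd and $r_i\le g_i+1$ for all $1\le i<k$. Then an optimal tour costs $\mathrm{VDV}$, and one can be found in polynomial time.*

For an odd prime $p$ and $n=p^2$, the g-sequence is $(p^2,1)$ or $(p^2,p,1)$, so we recover Theorem 3.1 of [1]. For $n=p^3$, the theorem covers every g-sequence except $(p^3,p,1)$. The proof applies the up-or-down choice of [1,8] at every level of the greedy Hamiltonian path of [7].

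**Proof.** A *level-0 path* is a single vertex. A *level-$i$ path* consists of $r_i$ level-$(i-1)$ paths joined by $r_i-1$ moves, which are either all $+a_i$ or all $-a_i$. Call this choice its *sign*. Since $a_i$ has order $r_i$ modulo $g_{i-1}$, induction shows that a level-$i$ path visits each vertex of one residue class modulo $g_i$ exactly once, whatever the signs.

Take a level-$k$ path of sign $+1$. It is Hamiltonian and contains $g_i$ level-$i$ paths, so it has $g_i(r_i-1)=g_{i-1}-g_i$ edges of length $a_i$. For $i<k$, the sum $x_i$ of the level-$i$ signs can be chosen freely from $\{-g_i,-g_i+2,\dots,g_i\}$. This set contains every residue modulo $r_i$, because $r_i$ is odd and at most $g_i+1$.

Put
$$y_i=r_ka_k+\sum_{i<j<k}x_j(r_j-1)a_j\qquad(0\le i<k).$$
One more move by $+a_k$ closes the path exactly when $n\mid y_0$. We have $g_{k-1}\mid y_{k-1}$, since $r_k=g_{k-1}$. Given $g_i\mid y_i$ with $i\geq1$, choose $x_i$ with
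$$x_i(r_i-1)\frac{a_i}{g_i}\equiv_{r_i}-\frac{y_i}{g_i}.$$
This is possible because $r_i-1$ and $a_i/g_i$ are both coprime to $r_i$, and it gives $g_{i-1}\mid y_{i-1}$. Descending to $i=1$ yields a tour of cost $\mathrm{VDV}$, which is optimal by Proposition 2.2. □

Now consider g-sequences $(n,g,1)$. The bound $\mathrm{VDV}$ is also attained when $g=2$ (cf. [8]): join a level-1 path to its translate by $a_2$ at both ends. We give a name to all the remaining cases. A divisor $g$ of $n$ is **hard** if
$$3\le g<n,\qquad\text{and}\qquad n/g\text{ is even or } n/g\ge g+2 .$$

**Theorem 3.2.** *Suppose we are given a 3DM instance $T$ of size $q$, any integer $n\ge n_0(q)$, and any hard divisor $g$ of $n$. In time polynomial in $n$, we can construct a circulant instance on $n$ vertices with g-sequence $(n,g,1)$, and a budget $\beta$, such that some tour costs at most $\beta$ if and only if $T$ has a perfect matching. The costs are nonnegative integers of size $O(qn)$ and take at most five values.*

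So each g-sequence $(n,g,1)$ either has a closed formula for the optimum or falls under Theorem 3.2. The costs we construct lie in $[0,\beta+1]$. Adding $\beta+1$ to all of them, and adjusting the budget, makes the instances metric.

**Corollary 3.3.** *Let $\mathcal N$ be a set of positive integers, and let $\mathcal N'$ consist of its members that are neither primes nor prime-squares. Consider circulant TSP restricted to $n\in\mathcal N$.*

1. *If $\mathcal N'$ is finite, the problem is solvable in polynomial time.*
2. *Suppose that membership in $\mathcal N$ is decidable in time polynomial in $n$, and that for some constant $c$ the set $\mathcal N'$ meets $[x,x^c]$ for all large $x$. Then the problem is strongly NP-hard.*
3. *If $\mathcal N'$ is infinite, however sparse, a polynomial-time algorithm would give polynomial-size circuits for 3DM at infinitely many sizes $q$.*

By Bertrand's postulate, part 2 applies to each of the following families: $n=2p$, $n=3p$, $n=p^j$ for any fixed $j\ge3$, and products of two consecutive primes. It also applies to the powers of any fixed prime.

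**Proof.** Part 1 follows from Theorem 3.1 and brute force on finitely many $n$.

Every $n\ge6$ in $\mathcal N'$ has a hard divisor. If $n$ is even, take $n/2$. If $n$ is odd, take its least prime factor $p$, since $n/p$ is then odd and larger than $p$.

For part 2, search $[n_0(q),n_0(q)^c]$ for a member of $\mathcal N'$ and apply Theorem 3.2. For part 3, given a large $n\in\mathcal N'$, choose $q$ with $n_0(q)\le n<n_0(q+1)$. Then $n$ is polynomial in $q$, and we can hard-wire it into the reduction for size $q$. □

## 4. Hamiltonian paths with prescribed endpoints

The core of Theorem 3.2 is a statement about paths. Consider a Hamiltonian path on $\mathbb Z_N$. Call its edges of length greater than 1 *jumps*, and call the length-1 edges that it omits *gaps*. The following example shows how jumps and gaps interact.

**Example 4.1.** In $\mathbb Z_{12}$, the path $0,11,10,9,4,3,2,1,8,7,6,5$ has gaps $\{0,1\},\{8,9\},\{4,5\}$. Alternating between gaps and jumps gives a second route between its endpoints: $0,1,8,9,4,5$. The reordered route $0,1,4,5,8,9$ does not arise from any Hamiltonian path. No gap lies between 1 and 4, so the jump $\{1,4\}$ would close the cycle $1,2,3,4,1$.

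We design the jump lengths so that avoiding such cycles requires a perfect matching. As in Karp's reduction to knapsack [12], we first work with vectors and then read them as numbers in a large base.

### 4.1. The construction

Number the triples of $T$ by $t=1,\dots,|T|$. If triple $t$ has entry $i$ in position $j$, put $\alpha_j(t)=2i-1$. Order $\mathbb Z^{12}$ lexicographically, and name its unit vectors, from most to least significant,
$$e_0,\ e_1,\ e_2,\ e_3,\ f_1,\ f_2,\ f_3,\ e_4,\ u_1,\ u_2,\ u_3,\ u_4 .$$
Writing $\alpha_j=\alpha_j(t)$, we define the **steps** to be the vectors
$$\begin{aligned}
E&=e_0-u_3,\\
Z&=u_2-u_3,\\
F_j&=2e_j-u_3\qquad (j=1,2,3,4),\\
R&=-2q(e_1+e_2+e_3)-2(q+1)e_4-u_3,\\
P_1(t)&=\alpha_1e_1+tf_1+u_1-u_3+(\alpha_1+\alpha_2+\alpha_3)u_4,\\
P_2(t)&=\alpha_2e_2-\alpha_1e_1+t(f_2-f_1)+u_1-u_3,\\
P_3(t)&=\alpha_3e_3-\alpha_2e_2+t(f_3-f_2)+u_1-u_3,\\
P_4(t)&=2e_4-\alpha_3e_3-tf_3+u_1-u_3 .
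\end{aligned}$$
The steps $P_j(t)$ are called *probes*. The *target* is
$$\Delta=e_0+2q\,e_4+4q\,u_1+u_2-Ku_3+3q^2u_4 .$$
In absolute value, the entries of a step are at most $A$, and those of $\Delta$ are at most $KA$.

Fix an integer $m\ge1$, which will be the number of paths. Put $B=5Km$ and $L=B\Lambda^{12}$, so that $mG=3KL$. Define the linear map
$$\psi(y_1,\dots,y_{12})=y_1+B\sum_{i=1}^{12}y_i\Lambda^{12-i}.$$
Summing a geometric series gives two facts.

- **(P1)** If $y\neq0$ and $\|y\|_\infty\le 2KA=\Lambda-1$, then $|\psi(y)|\ge B$, and $\psi(y)$ has the sign of the first nonzero entry of $y$.
- **(P2)** If $\|y\|_\infty\le KA$, then $|\psi(y)|\le KA+B(\Lambda^{12}-1)/2\le L-B$.

For each step $s$ let $\ell(s)=\psi(s)-1$, and let $D=\psi(\Delta)+m$. Then
$$1<|\ell(s)|<L,\qquad 1<D<L,\qquad D\equiv_m1. \tag{1}$$

**Proposition 4.2.** *Let $N\ge mG$, and consider the graph $C\langle\{1\}\cup\{|\ell(s)|: s\text{ a step}\}\rangle$ on $\mathbb Z_N$.*

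*(a) If there are $m$ directed Hamiltonian paths with at most $K$ jumps in total, whose displacements sum to $D$ modulo $N$, then $T$ has a perfect matching.*

*(b) If $T$ has a perfect matching, then there is a directed Hamiltonian path consisting of $N-1-K$ moves by $-1$ and $K$ moves by $\ell(s_1),\dots,\ell(s_K)$, where the $s_i$ are steps with sum $\Delta$. As integers, its moves sum to $D-(m-1)-N$.*

We need two lemmas before proving this.

### 4.2. Two lemmas

The first lemma shows that reaching $D$ leaves no freedom in the direction of any edge.

**Lemma 4.3.** *Let $N\ge mG$, $h\le K$, and $h'\le K+m$. Suppose that*
$$\sum_{i=1}^{h}\varepsilon_i\ell(s_i)+\sum_{j=1}^{h'}\sigma_j\equiv_N D$$
*for steps $s_i$ and signs $\varepsilon_i,\sigma_j\in\{\pm1\}$. Then $h=K$, $h'=K+m$, all signs are $+1$, and $\sum s_i=\Delta$.*

**Proof.** Put $y=\sum\varepsilon_is_i$ and $\rho=\sum\sigma_j-\sum\varepsilon_i-m$, so that $|\rho|\le 2K+2m<B$. The two sides of the congruence differ by $\psi(y)-\psi(\Delta)+\rho$. By (P2), this has absolute value below $2L\le N$, so it is zero. Hence $|\psi(y-\Delta)|<B$, and (P1) gives $y=\Delta$ and $\rho=0$. The $u_3$-coordinate now gives $\sum\varepsilon_i=K$, and therefore $\sum\sigma_j=K+m$. □

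A **walk** is a sequence of points of $\mathbb Z^{12}$ whose consecutive differences are steps. Its points are distinct because the $u_3$-coordinate decreases.

The **span** of a step with tail $y$ and head $y'$ is the cyclic interval running upward from $y$ to $y'$. That is, it is $\{z:y<z<y'\}$ if $y<y'$, and $\{z: z>y\text{ or }z<y'\}$ otherwise. A walk is **pierced** if the span of each of its steps contains a point of the walk.

A **frame** is a run of $4q+2$ consecutive steps that consists, in any order, of one $R$, of $q$ copies each of $F_1,F_2,F_3$, and of $q+1$ copies of $F_4$. If a frame starts at $b$, it ends at $b'=b-(4q+2)u_3<b$. List its points from the head of $R$ to $b'$, and then from $b$ to the tail of $R$. This list is increasing, since each $F_j>0$. Consequently:

- **(P3)** The spans of the steps of a frame are pairwise disjoint. They contain no point of the frame and no point between $b'$ and $b$.

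**Lemma 4.4.** *Suppose that some pierced walks have $K$ steps in total, with sum $\Delta$. Then $T$ has a perfect matching.*

The idea is that piercing the very short step $Z$ forces a frame to appear. There are then just enough other points to pierce the frame, and their positions spell out a matching.

**Proof.** By the $e_0$-, $u_2$-, and $u_1$-coordinates of $\Delta$, there is one $E$, one $Z$, and there are $4q$ probes. The other $4q+2$ steps are copies of $R$ and the $F_j$.

*A frame appears.* Consider the walk containing $Z$. Its point in the span of $Z$ agrees with both ends of $Z$ in the first nine coordinates. So some nonempty run of steps, immediately before or after $Z$, sums to zero in those coordinates.

By the $e_0$- and $u_1$-coordinates, this run contains neither $E$ nor a probe. If it contains $\lambda$ copies of $R$, then it contains $\lambda q$ copies each of $F_1,F_2,F_3$ and $\lambda(q+1)$ copies of $F_4$. Its length $\lambda(4q+2)$ is positive and at most $4q+2$. Hence $\lambda=1$, and the run is a frame.

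*The remaining points are exactly enough.* Call a point of this walk *outer* if it is not on the frame. There are at most $(K+1)-(4q+3)=4q+2$ outer points. By (P3), each of the $4q+2$ frame spans needs its own outer point. So the walk contains all $K$ steps, and containment is a bijection between outer points and frame spans.

Say that an outer point has *type $j$* if it lies in the span of a copy of $F_j$. There are $q$ points of each of the types $1,2,3$, and $q+1$ points of type 4.

We now look only at the first eight coordinates. There $Z$ and the whole frame both have sum zero. So the outer points, in walk order, differ successively by the $4q$ probes and $E$, in some order. Translate so that the head of $R$ is zero in these coordinates. Every frame point then has $e_0$- and $f$-coordinates zero, and even $e_1,\dots,e_4$-coordinates.

A type-$j$ point agrees with the tail of its $F_j$ in all coordinates more significant than $e_j$. In particular, it has $e_0$-coordinate zero and even $e_i$-coordinate for $1\le i<j$. A type-4 point also has all $f$-coordinates zero.

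*The probes form triples.* Consecutive type-4 points bound $q$ stretches of the outer sequence, which we call *trips*. A trip has $e_0$-sum zero, so it consists of probes.

Let $\tau_j$ be the sum of the indices $t$ over the steps $P_j(t)$ of a trip. The $f$-coordinates give $\tau_1=\tau_2=\tau_3=\tau_4$, and this value is positive because the trip is nonempty. So each trip has a step of each of the four kinds. There are only $4q$ probes, so each trip consists of exactly $P_1(t),\dots,P_4(t)$, in some order, for a single $t$.

It follows that, for $j=1,2,3$, all type-4 points have the same $e_j$-coordinate. It is also the $e_j$-coordinate of a frame point, so it equals $2\eta_j$ for an integer $0\le\eta_j\le q$.

It also follows that $E$ comes before or after all the trips. The end of $E$ away from the trips has nonzero $e_0$-coordinate, so it is the outer point in the span of $R$. Hence the $3q$ interior points of the trips are exactly the points of types 1, 2, and 3.

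*The triples form a matching.* Fix a trip and $j\le3$. Let $I_j$ be the set of its points that lie, in walk order, between the steps $P_j(t)$ and $P_{j+1}(t)$. Only these two steps change the $e_j$-coordinate. So the points of $I_j$ have the odd $e_j$-coordinate $2\eta_j\pm\alpha_j(t)$, and therefore have type at most $j$.

The union $I_1\cup\dots\cup I_j$ contains every point between the first and the last of the steps $P_1(t),\dots,P_{j+1}(t)$, so it has at least $j$ points. There are only $jq$ points of type at most $j$. Hence, in each trip, this union has exactly $j$ points and contains all the trip's points of type at most $j$. Thus each trip has exactly one type-$j$ point, and that point lies in $I_j$.

The copies of $F_j$ take the $e_j$-coordinate from $2i-2$ to $2i$, for $i=1,\dots,q$. The type-$j$ points have odd $e_j$-coordinates, so these coordinates are $1,3,\dots,2q-1$. Over the $q$ trips, the values $\alpha_j(t)$ therefore form the multiset
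$$\{\,|2i-1-2\eta_j| : 1\le i\le q\,\}.$$
Its sum is $\eta_j^2+(q-\eta_j)^2\le q^2$, with equality only if $\eta_j\in\{0,q\}$.

By the $u_4$-coordinate of $\Delta$, the three sums total $3q^2$. So each $\eta_j\in\{0,q\}$, and each multiset is $\{1,3,\dots,2q-1\}$. The triples of the $q$ trips form a perfect matching. □

### 4.3. From walks to paths

Let $y_0,\dots,y_h$ be a walk with $h\le K$. By (P1) and (P2), the integers $\psi(y_i)$ are ordered in the same way as the $y_i$, and any two differ by less than $N$. So their residues modulo $N$ are distinct and have the same cyclic order as the $y_i$.

**Proof (of Proposition 4.2).** (a) Take one of the paths, with $h$ jumps and hence $h+1$ gaps. Close it with a new auxiliary edge, and apply Proposition 2.3 to this cycle and $C\langle\{1\}\rangle$. Deleting the auxiliary edge from its closed trail leaves a trail from the start of the path to its end. This trail alternates between gaps and jumps, and it begins and ends with a gap.

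Adding the moves of the $m$ trails expresses $D$ as in Lemma 4.3. So the trails use $K$ jumps and $K+m$ gaps, which must be all the jumps and gaps of the paths. Moreover, each gap is crossed by a move $+1$, each jump is crossed by a move $+\ell(s)$, and these steps $s$ sum to $\Delta$.

Let the gaps of one path, in trail order, be $\{x_i,x_i+1\}$ for $0\le i\le h$, and let $s_1,\dots,s_h$ be its steps. Then $x_i\equiv_N x_{i-1}+1+\ell(s_i)$. Hence $x_i\equiv_N x_0+\psi(y_i)$, where $y_i=s_1+\dots+s_i$.

Suppose that the span of $s_i$ contains no point of the walk $y_0,\dots,y_h$. Then we meet no gap when going upward from $x_{i-1}+1$ to $x_i$. These length-1 edges and the jump $\{x_{i-1}+1,x_i\}$ form a cycle inside the path, which is impossible. So all $m$ walks are pierced, and Lemma 4.4 applies.

(b) Let $t_1,\dots,t_q$ be a perfect matching. Starting from $y_0=0$, take the steps
$$E,\quad P_1(t_1),\dots,P_4(t_1),\ \dots,\ P_1(t_q),\dots,P_4(t_q),\quad Z,\quad F_3^{\,q},\ F_2^{\,q},\ F_1^{\,q},\ R,\ F_4^{\,q+1},$$
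where exponents denote repetition. These are $K$ steps $s_1,\dots,s_K$ with sum $\Delta$. The last $4q+2$ form a frame from $b=y_{4q+2}$ to $b'=y_K$. Each frame span contains exactly one of the outer points $y_0,\dots,y_{4q+1}$:

- The point $y_0$ is below all the others, so it lies in the span of $R$.
- For $j\le3$, the head of $P_j(t_i)$ agrees with $e_0+\alpha_j(t_i)e_j$ in the first four coordinates. It lies in the span of the $F_j$ that takes the $e_j$-coordinate from $\alpha_j(t_i)-1$ to $\alpha_j(t_i)+1$. These spans are different for different $i$, because the triples form a matching.
- For $0\le i\le q$, the point $y_{4i+1}$ agrees with $e_0+2ie_4$ in the first eight coordinates. It lies in the span of the $F_4$ that takes the $e_4$-coordinate from $2i-2$ to $2i$. Indeed, it is below that step's head by the $u_1$-coordinate if $i<q$, and by the $u_2$-coordinate if $i=q$.

Put $x_i=\psi(y_i)\bmod N$, and delete the edges $\{x_i,x_i+1\}$ from $C\langle\{1\}\rangle$. This leaves $K+1$ segments. The segment of $y_i$ runs from $x_i$ down to $x_j+1$, where $y_j$ is the *predecessor* of $y_i$ in the cyclic order of the walk's points.

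Start at $x_0$ and always traverse segments downward. On reaching $x_j+1$ with $j<K$, move by $\ell(s_{j+1})$ to $x_{j+1}$. Thus, if the predecessor of a point is $y_j$, its segment is followed by the segment of $y_{j+1}$.

The predecessor of an outer point $y_i$ is the tail of its frame step, so the head of that step comes next. The predecessor of this head is $y_i$, so $y_{i+1}$ comes after it. We therefore visit the segments of all outer points and all frame heads, once each, and then the segment of $b$. By (P3) the predecessor of $b$ is $y_K$, so we stop at $x_K+1$.

This accounts for all $2(4q+2)+1=K+1$ segments and uses each jump once. The moves sum to $(\psi(\Delta)-K)-(N-1-K)=D-(m-1)-N$. □

## 5. Tours for every hard divisor

Let $g$ be a hard divisor of $n$, and let $r=n/g$. As in [1,10], we call the residue classes modulo $g$ *columns*, and we call an edge between different columns *horizontal*. Every tour has at least $g$ horizontal edges. If it has exactly $g$, it covers each column by a single path.

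When $g$ is small, we place the paths of Proposition 4.2 inside the columns. When $g$ is large, we place one such path on the set of columns.

**Proof (of Theorem 3.2).** In both cases below, every length that is not mentioned costs $\beta+1$.

**Case 1: $g<G$.** Here $r\ge G^3/g\ge gG$. Apply Section 4 with $m=g$ and $N=r$. Put $M=K+1$, and set
$$c_g=0,\qquad c_{g|\ell(s)|}=1\ \text{ for each step }s,\qquad c_D=M,\qquad \beta=gM+K .$$
By (1), these lengths are below $n/2$ and $D\equiv_g1$. So the g-sequence is $(n,g,1)$. After dividing differences by $g$, each column is a copy of the graph in Proposition 4.2.

Suppose that $T$ has a perfect matching. Use the path of Proposition 4.2(b) in one column. In each of the other $g-1$ columns, use the path whose moves are all $-1$, which has displacement 1. The displacements sum to $D$ modulo $r$, and so to $gD$ in $\mathbb Z_n$. Following each path by a move $-D$ therefore gives a tour, and it costs $\beta$.

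Conversely, a tour of cost at most $\beta$ has exactly $g$ horizontal edges and at most $K$ jumps within columns. It visits each column once and $g\ge3$, so its horizontal moves all have the same direction. Orient the tour so that they are $-D$. Let $d_1,\dots,d_g$ be the displacements of its column paths, divided by $g$. Then $g\sum d_i-gD\equiv_n0$, so $\sum d_i\equiv_r D$. Proposition 4.2(a) gives a perfect matching.

**Case 2: $g\ge G$.** Apply Section 4 with $m=1$ and $N=g$. Let $X=\{-g,-g+2,\dots,g\}$. We first choose an integer $a$ for which the closing congruence of Greco and Gerace [8] fails:
$$\gcd(a,g)=1\qquad\text{and}\qquad a\not\equiv_r x\ \text{ for all }x\in X. \tag{2}$$

If $g$ is odd and $r=g+2$, take $a=r$. This works because the elements of $X$ are nonzero and smaller than $r$ in absolute value.

Otherwise take $a=1$ if $g$ is even, and $a=2$ if $g$ is odd. For $x\in X$, the number $a-x$ is odd and $|a-x|\le g+a$. If $r$ is even, it cannot divide $a-x$. If $r$ is odd, then $r\geq g+2$ because $g$ is hard, and $r\ge g+4$ if $g$ is also odd. So $r>g+a$, and again $r$ does not divide $a-x$. This proves (2).

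Put $\kappa=a(D-g)+g^2$, $M=2K+2$, and $\beta=gM+2K+1$. Give the column containing $ia$ the index $i\in\mathbb Z_g$, and assign costs as follows.

| Move modulo $n$ | Change of column index | Cost |
|---|---|---|
| $\pm g$ | $0$ | $0$ |
| $\pm a$ | $\pm1$ | $M$ |
| $\pm a\ell(s)$, for a step $s$ | $\pm\ell(s)$ | $M+1$ |
| $\pm\kappa$ | $\pm D$ | $M+K+1$ |

By (1), the numbers $|\ell(s)|$ and $D$ lie strictly between $1$ and $g/2$. By Lemma 4.3, $D\ne|\ell(s)|$. So different rows describe different lengths, and the g-sequence is $(n,g,1)$. We call the edges of the last two rows *jumps* and *keys*, respectively.

Suppose that $T$ has a perfect matching, and take the path on $\mathbb Z_g$ from Proposition 4.2(b). Its moves sum to $D-g$. Starting at vertex 0, visit the columns in the order of this path, replacing each move $z$ by $az$. Traverse each column by $r-1$ moves $-g$, for a net displacement of $g$. We end at $a(D-g)+g^2=\kappa$, so one key closes the tour. The cost is $gM+K+(K+1)=\beta$.

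Conversely, consider a tour of cost at most $\beta<(g+1)M$. It has exactly $g$ horizontal edges, so contracting the columns gives a Hamiltonian cycle $H$ on $\mathbb Z_g$. The budget allows at most one key. If there is one, then there are at most $K$ jumps. Deleting the key from $H$ leaves a Hamiltonian path that has displacement $D$ in one of its two directions, and Proposition 4.2(a) gives a perfect matching.

It remains to rule out a tour with no key. Such a tour has at most $2K+1$ jumps. Place $\mathbb Z_g$ on a circle made of $g$ unit intervals, and draw each move of $H$ as an arc of signed length $\pm1$ or $\pm\ell(s)$. These lengths sum to $wg$, where $w$ is the net number of crossings of any one unit interval.

The jumps cover at most $(2K+1)L\le 3KL-2\le g-2$ unit intervals, so at least two intervals are crossed by no jump. Since $H$ is connected, one of these two is an edge of $H$. That interval is crossed exactly once, so $w=\pm1$.

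Each column is traversed using only edges of length $g$, and so has displacement $\pm g$. Adding all the moves of the tour gives $\pm ag+xg\equiv_n0$ for some $x\in X$. Since $X=-X$, this contradicts (2).

In both cases the construction takes time polynomial in $n$, and it uses at most five integer costs, all between $0$ and $\beta+1=O(qn)$. □

## 6. The three-class TSP

Theorem 4.1 of [1] solves circulant TSP in polynomial time when the costs take two values. Case 1 above uses four. When there are enough columns, two of the four can be merged.

**Theorem 6.1.** *Let $n\ge n_0(q)$, and let $g$ be a divisor of $n$ with $K+3\le g\le n^{1/3}$. Then the reduction of Theorem 3.2 can be carried out with costs in $\{0,1,g+K+1\}$. Such a divisor exists whenever $n\geq n_0(q)$ is a prime power $p^j$ with $j\ge3$. In particular, circulant TSP with three cost values is strongly NP-hard, both when $n$ is a prime-cubed and when $n$ is a power of two.*

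**Proof.** We have $r=n/g\ge gn^{1/3}\ge gG$, so we may use the construction of Case 1. This time take $M=1$ and $\beta=g+K$. A perfect matching gives a tour of cost $\beta$ as before.

Now take a tour of cost at most $\beta$ with $y$ horizontal edges. Then $g\le y\le g+K\le2g-3$, and the tour has at most $K$ jumps within columns. It suffices to show that $y=g$, since the argument of Case 1 then applies.

We use an observation from [10]. Among the $g$ pairs of cyclically adjacent columns, at most one is joined by no tour edge. Since $y<2(g-1)$, some pair is joined by exactly one.

Apply Proposition 2.3 to the tour and $C\langle\{g\}\rangle$, and take the closed alternating trail through that edge. It crosses this pair of columns exactly once, so it winds once around the columns. With a suitable orientation, its horizontal moves sum to $-gD$. Its other edges are at most $K$ jumps and at most $g+K$ edges of length $g$.

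The moves of the trail sum to zero modulo $n$. Dividing by $g$ gives the congruence of Lemma 4.3, with $m=g$ and $N=r$. So the tour has $K$ jumps, and the budget forces $y=g$.

Finally, let $n=p^j$ with $j\geq3$, and let $g$ be the least power of $p$ that is at least $K+3$. Either $g=p\le n^{1/3}$, or $g<(K+3)^2\le G\le n^{1/3}$. NP-hardness follows as in Corollary 3.3. □

Our classification by g-sequence is complete only for $k\le2$. For longer g-sequences, Theorem 3.1 gives a sufficient condition, and we leave open exactly which of them are easy.
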